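# Independent and Duplicate Tests for Local Network Motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search for local motifs runs one test for each pattern and each role of a vertex in it, all on the same network. We ask how many different tests are really being run. We consider blockmodels with fixed classes of linear size and all connection probabilities of order $n^{-\alpha}$, $0<\alpha<1$. We treat the tests whose subpattern occurs abundantly and whose expected theme order grows as a power of $n$. For any finite family of such tests, and outside finitely many values of $\alpha$, we find the joint limit law of the statistics. It is governed by two combinatorial invariants of a test, its *core* and its *multiplicity*. Tests with different cores are asymptotically independent. Tests with the same core and multiplicity have asymptotically equal statistics. All are asymptotically independent of the global counts of abundant patterns. We deduce asymptotically exact critical values, and show that the existing redundancy filter can both discard an independent finding and keep duplicates.

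## 1. Introduction

Network motifs were introduced by Milo et al. (2002) as small patterns with an unexpectedly high count. Their occurrences often pile up on a few shared vertices, forming the *themes* of Zhang et al. (2005). Birmelé (2010) turned this observation into a test. One deletes a vertex $a$ from a pattern $\mathbf m$ and looks for an occurrence of the remaining graph $\mathbf m'$ with too many extensions to $\mathbf m$. The $p$-value under a blockmodel is controlled by a union bound.

This test is repeated for every pattern and every role of $a$. A filter then discards a significant pattern if deleting some non-neighbours of $a$ leaves a significant pattern. Reading the final list involves three implicit claims: different roles carry different information, the filtered patterns carry none, and local motifs differ from global ones. These are claims about the *joint* law of the statistics, which to our knowledge has not been studied.

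The closest results concern maximal extension counts in the Erdős–Rényi graph. Gumbel limits are known for the maximum degree (Ivchenko, 1973; Bollobás, 1980) and for the largest number of common neighbours of $k$ vertices (Rodionov and Zhukovskii, 2018). They are also known for rooted cliques (Isaev et al., 2021) and rooted trees (Araújo et al., 2023). For constant edge probability, Vakhrushev and Zhukovskii (2023) show that the maximal numbers of common neighbours for different $k$ are asymptotically independent. They also obtain weighted sums of extreme order statistics as limits for a class of symmetric extensions.

In these works the graph is homogeneous and the roots are unconstrained. In a local motif test the roots must induce $\mathbf m'$, the symmetries of $\mathbf m'$ merge several counts into one, and the normalisation depends on the classes of the roots. Each of these features affects the answer.

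Our main contribution is the joint limit law of the tests in sparse blockmodels with positive connection probabilities. It applies to the *regular* tests defined in Section 2.3. For irrational $\alpha$, the statistic of any other test is deterministic with high probability. The result has four parts.

- Each regular test has a core and a multiplicity, computed from $\mathbf m$, $a$ and $\alpha$.
- The centred statistics converge to explicit functions of Poisson processes, with independent processes for different cores.
- They are asymptotically independent of the global counts of abundant patterns.
- One theme planted on a core is detected by the tests with that core and multiplicity one, while the tests with other cores keep their null law.

We borrow three ideas. The set function defining the core is that of Shelah and Spencer (1988). Truncation on subsets of the roots is used by Rodionov and Zhukovskii. The Gaussian field that appears is a relative of the nonhierarchical random energy model of Bolthausen and Kistler (2009), who obtain constants of the form (2.3) by a similar truncation.

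Section 2 derives the limit law and applies it to the filter. Section 3 treats level and power, and Section 4 gives examples. The technical proofs are in the appendices.

## 2. Methods

### 2.1. Local tests

Graphs are directed and have no loops. Opposite edges are allowed. The network is $G$, and $X_{uv}$ is the indicator of the edge $u\to v$.

A *link vector* on a finite set $A$ is a family $\tau=(\tau_i^+,\tau_i^-)_{i\in A}$ of pairs of bits. Its *support* is the set of $i$ with $(\tau_i^+,\tau_i^-)\ne(0,0)$, and its number of edges is its number of ones. A *position* is a list $U=(u_i)_{i\in A}$ of distinct vertices of $G$. The link vector of $v\notin U$ to $U$ is $(X_{u_iv},X_{vu_i})_{i\in A}$.

A *template* is a pair $(F,O)$. Here $F$ is a graph on $A$, and $O$ is a nonempty set of link vectors on $A$ that all have the same number $d\ge1$ of edges. An isomorphism of templates is a bijection preserving both the graph and the set of link vectors. The position $U$ is an *occurrence* if $i\mapsto u_i$ is an isomorphism from $F$ onto the induced graph $G[U]$. Let $N_U$ count the vertices $v\notin U$ whose link vector to $U$ lies in $O$, and put

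$$\lambda_U=\mathbb E N_U,\qquad S_U=\frac{N_U-\lambda_U}{\sqrt{\lambda_U}},\qquad \Delta_U=\frac{N_U-\lambda_U}{\lambda_U}.$$

A *test* is a pair $(\mathbf m,a)$, where $a$ is a non-isolated vertex of the pattern $\mathbf m$. Let $R$ be the vertex set of $\mathbf m'=\mathbf m-a$. The template of the test is $(\mathbf m',O)$, where $O$ is the orbit of the link vector of $a$ under $\operatorname{Aut}(\mathbf m')$. At an occurrence, $N_U$ is then the theme order: it counts the vertices that complete $U$ to a copy of $\mathbf m$ while playing the role of $a$. Birmelé's statistic is

$$T=\max_{U\text{ occurrence}} g(\lambda_U,\Delta_U).$$

We use only that $g(\lambda,\cdot)$ is increasing on $(0,\infty)$ and that $g(\lambda,t)=\lambda((1+t)\log(1+t)-t)$ for $0<t\le1$. We set $g(\lambda,t)=0$ for $t\le0$, and $T=0$ if there is no occurrence.

### 2.2. The random graph model

The $n$ vertices are divided into $Q$ known classes. Class $q$ has $\rho_qn+O(n^{1-c_0})$ vertices, with $\rho_q>0$ and $c_0>0$. Edges are independent, and an edge from class $q$ to class $l$ has probability

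$$\Pi_{ql}=pP_{ql},\qquad p=n^{-\alpha},\qquad 0<\alpha<1,\qquad P_{ql}>0 .$$

The parameters $Q,\rho,P,\alpha$ and all patterns are fixed as $n\to\infty$. We write *whp* for "with probability tending to one", and $c$ for a positive constant that may change from line to line.

The *type* of a position is the list $z=(z_i)$ of the classes of its vertices. For a template $(F,O)$ define

$$w_z(\tau)=\sum_q\rho_q\prod_iP_{z_iq}^{\tau_i^+}P_{qz_i}^{\tau_i^-},\qquad w_z=\sum_{\tau\in O}w_z(\tau),\qquad v_z(J)=\sum_{\tau\in O:\ \operatorname{supp}\tau\subseteq J}\frac{w_z(\tau)}{w_z}.$$

We call $w_z$ the *weight* of the position. The mean $\lambda_U$ depends only on the type, and $\lambda_U=np^dw_z(1+O(n^{-c}))$.

### 2.3. The core of a test

For a set $J$ of vertices of a fixed graph, spanning $e(J)$ edges, let

$$\delta(J)=|J|-\alpha\,e(J).$$

The expected number of copies in $G$ of the graph induced on $J$ has order $n^{\delta(J)}$. A graph is *abundant* if $\delta(J)>0$ for every nonempty $J$. A test is *regular* if:

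1. $\alpha d<1$;
2. $\mathbf m'$ is abundant;
3. among the sets $J\subseteq R$ containing the support of every $\tau\in O$, exactly one set $J^*$ minimises $\delta$.

The third condition excludes finitely many rational values of $\alpha$. Indeed $\delta$ is submodular, so the intersection of two minimisers is a minimiser, and two distinct nested minimisers determine $\alpha$.

For irrational $\alpha$, the first two conditions exclude only degenerate tests. By the first and second moment methods, an abundant graph whp occurs with every type, and any other graph whp does not occur. If $\alpha d>1$, the themes of large fixed order are not abundant. So if condition 1 or 2 fails, either there is whp no occurrence, or the largest theme order of each type is whp a constant. In both cases $T$ is whp equal to a deterministic number.

For a regular test, consider the hypergraph on $J^*$ whose hyperedges are the adjacent pairs of $\mathbf m'[J^*]$ and the supports of the elements of $O$. Let $A_1,\dots,A_s$ be its connected components. Each one carries the template

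$$\big(\mathbf m'[A_i],\ \{\tau|_{A_i}:\tau\in O,\ \operatorname{supp}\tau\subseteq A_i\}\big).$$

For a template on $A$ and a type $z$, put

$$\phi_z(J)=\delta(J)-\delta(A)\,v_z(J),\qquad J\subseteq A. \tag{2.1}$$

**Lemma 2.1.** *The $s$ templates of a regular test are isomorphic. In each of them, $\phi_z(J)>0$ for every constant type $z$ and every nonempty proper subset $J$.*

The proof is in Appendix A.1. We call this common template the **core** of the test, and $s$ its **multiplicity**. Isomorphic cores are identified.

### 2.4. Extreme occurrences of a core

Let $\mathcal C=(F,O)$ be a core on $A$. Define

$$t_n(\mathcal C)=\delta(A)\log n-\tfrac12\log\big(4\pi\delta(A)\log n\big),\qquad b=\sqrt{2t_n(\mathcal C)},\qquad y_U=b(S_U-b). \tag{2.2}$$

Two positions that differ by an automorphism of $\mathcal C$ are *equivalent*. They have the same $y_U$ and are counted once.

Some types never produce an extreme value. Set $\kappa_z=0$ if $\phi_z(J)<0$ for some $J$. Otherwise, take independent centred Gaussian variables indexed by $\tau\in O$, with variances $w_z(\tau)/w_z$. Let $\xi_J$ be the sum of those with $\operatorname{supp}\tau\subseteq J$, and set

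$$\kappa_z=\mathbb P\big(\xi_J<v_z(J)\,\xi_A\ \text{ for all }\emptyset\ne J\subsetneq A\text{ with }\phi_z(J)=0\big). \tag{2.3}$$

By Lemma 2.1, $\kappa_z=1$ for constant types. Finally, let

$$\mu_z=\frac{\kappa_z}{|\operatorname{Aut}\mathcal C|}\prod_{i\in A}\rho_{z_i}\prod_{i\to j\text{ in }F}P_{z_iz_j}.$$

To include global motifs, fix finitely many abundant graphs, each with at least one edge. Let $\widetilde{\mathbf N}$ be the vector of their numbers of induced copies in $G$, centred and divided by their standard deviations.

**Proposition 2.1.** *Take finitely many distinct cores, and partition the types of each into sets invariant under its automorphisms. To each core and each such set $\mathcal Z$, attach the point process of the values $y_U$ over the occurrences with type in $\mathcal Z$. Let $L>0$.*

1. *On $[-L,\infty)$, these processes converge jointly to independent Poisson processes with intensities $\big(\sum_{z\in\mathcal Z}\mu_z\big)e^{-y}\,dy$.*
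2. *Whp, any two inequivalent occurrences with $y_U\ge-L$ are disjoint and joined by no edge.*
3. *Both statements remain true under the probability with density proportional to $\psi(\widetilde{\mathbf N})$, for any Lipschitz function $\psi$ with $1\le\psi\le2$.*

The proof is in Appendix B.

### 2.5. The joint limit law

Consider a regular test with core $\mathcal C$ and multiplicity $s$. By Lemma B.1, whp $|S_U|\le\log n$ at every position. Since $\lambda_U$ grows as a power of $n$, a Taylor expansion of $g$ gives

$$T=\tfrac12\big(\max_US_U\big)_+^2+o_{\mathbb P}(1), \tag{2.4}$$

where the maximum is over the occurrences of $\mathbf m'$.

Such an occurrence $U$ contains $s$ disjoint occurrences $U_1,\dots,U_s$ of the core. Call their weights $w_1,\dots,w_s$. Every $\tau\in O$ is supported in exactly one $A_i$. Lemma B.1 therefore shows that whp, for all $U$,

$$S_U=\sum_{i=1}^s\sqrt{\frac{w_i}{w_1+\dots+w_s}}\;S_{U_i}+O(n^{-c}). \tag{2.5}$$

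By Proposition 2.1, all the $S_{U_i}$ are at most $b+O_{\mathbb P}(1/b)$. There are finitely many possible weights. If the $w_i$ are not all equal, the coefficients in (2.5) thus sum to at most $(1-c)\sqrt s$, and $S_U\le(1-c)\sqrt s\,b+o_{\mathbb P}(1)$. If the $w_i$ are equal, then

$$S_U=\sqrt s\,b+\frac{y_{U_1}+\dots+y_{U_s}+o(1)}{\sqrt s\,b}. \tag{2.6}$$

The sum in (2.6) is at most the sum of the $s$ largest values of $y$ among the core occurrences of that weight.

This bound is attained. Put $\mu(w)=\sum_{z:\,w_z=w}\mu_z$. If $\mu(w)>0$, Proposition 2.1 shows that whp the $s$ best occurrences of weight $w$ are disjoint and mutually non-adjacent. Together they form an occurrence of $\mathbf m'[J^*]$, which whp extends to an occurrence of $\mathbf m'$ by Lemma A.1. If $\mu(w)=0$, the best value of weight $w$ tends to $-\infty$ in probability. Constant types ensure that some $\mu(w)$ is positive.

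Squaring (2.6) and using (2.4), we find that $T-s\,t_n(\mathcal C)$ is, up to $o_{\mathbb P}(1)$, the maximum over $w$ of the sum of the $s$ largest values of weight $w$. Proposition 2.1 now gives our main result.

**Theorem 2.1.** *Consider finitely many regular tests in the model of Section 2.2. For each core $\mathcal C$ and each weight $w$ with $\mu(w)>0$, let $y_1^{\mathcal C,w}>y_2^{\mathcal C,w}>\cdots$ be a Poisson process with intensity $\mu(w)e^{-y}\,dy$. Take all these processes independent. Then, jointly over the tests,*

$$T-s\,t_n(\mathcal C)\ \xrightarrow{\ d\ }\ \Theta_s(\mathcal C):=\max_w\big(y_1^{\mathcal C,w}+\dots+y_s^{\mathcal C,w}\big),$$

*where $\mathcal C$ and $s$ are the core and multiplicity of the test.*

*Moreover, the vector $\mathbf T$ of the left-hand sides is asymptotically independent of the global counts: $\operatorname{Cov}(\chi(\mathbf T),\psi(\widetilde{\mathbf N}))\to0$ for all bounded Lipschitz functions $\chi$ and $\psi$.*

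For the last statement, an affine change reduces to $1\le\psi\le2$. By part 3 of Proposition 2.1, $\mathbf T$ has the same limit after reweighting by $\psi(\widetilde{\mathbf N})$, which is the claim.

### 2.6. Motif selection

Call two tests *duplicates* if the difference of their statistics tends to zero in probability.

**Corollary 2.1.** *For two regular tests, exactly one of the following holds.*

1. *Their cores differ, and they are asymptotically independent.*
2. *They have the same core and multiplicity, and they are duplicates.*
3. *They have the same core and multiplicities $s<s'$. Their limits are dependent, but neither is a function of the other.*

*Proof.* Only the third case needs an argument. We have $\Theta_{s'}/s'\le\Theta_s/s$. So the events $\{\Theta_s<0\}$ and $\{\Theta_{s'}>0\}$ are disjoint, although both have positive probability. Also, with positive probability the $s'$ highest points of the core all have the same weight. On that event $(\Theta_s,\Theta_{s'})$ has a density in the plane, which rules out a functional relation. ∎

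The filter compares $(\mathbf m,a)$ with $(\mathbf m-\mathcal A,a)$, where $\mathcal A$ is a set of non-neighbours of $a$. When symmetry plays no part, there is a simple rule for whether the comparison is justified.

**Corollary 2.2.** *Suppose these two tests are regular and both have $|O|=1$. Let $J^*$ be the minimiser for $(\mathbf m,a)$. The tests are duplicates if $\mathcal A\cap J^*=\emptyset$, and asymptotically independent otherwise.*

*Proof.* Both multiplicities are one, since every component contains a support. If $\mathcal A$ avoids $J^*$, then $J^*$ is also the minimiser for the smaller pattern, and the cores agree. Otherwise the minimum of $\delta$ is strictly larger for the smaller pattern, so the cores differ. ∎

## 3. Level and power

The laws of the $\Theta_s(\mathcal C)$ are continuous, so their quantiles give asymptotically exact critical values. For a regular test of multiplicity one, with core on $A$ and $\mu=\sum_z\mu_z$, we obtain uniformly in $t$

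$$\mathbb P(T>t)=1-\exp\left(-\frac{\mu\,n^{\delta(A)}e^{-t}}{\sqrt{4\pi\delta(A)\log n}}\right)+o(1). \tag{3.1}$$

Suppose a family of such tests has $\nu$ distinct cores, and each test is run at asymptotic level $\varepsilon$. The probability of at least one rejection then tends to $1-(1-\varepsilon)^\nu$. The correction for multiple testing should thus count cores.

For comparison, Birmelé's bound $\mathbb EN(\mathbf m')e^{-t}$, evaluated at the critical value of any fixed level, has order

$$n^{\delta(R)-\delta(J^*)}(\log n)^{s/2}.$$

It loses a power of $n$ exactly when $J^*\neq R$. His global tightness result concerns sparser graphs, in which $\alpha d>1$ for the patterns it covers on three or more vertices.

Theorem 2.1 remains true when the $\lambda_U$ are computed from the empirical edge densities between the known classes. These densities have relative error $O_{\mathbb P}((n^2p)^{-1/2})$. Each $S_U$ then changes by $O_{\mathbb P}(n^{-1/2})$, uniformly in $U$, and $T$ changes by $o_{\mathbb P}(1)$.

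Different cores also detect different things.

**Proposition 3.1.** *Fix a core $\mathcal C$, a number $L$, and a position $U$ inside one class. Condition $G$ on $U$ being an occurrence of $\mathcal C$ with $y_U>L$. Then every regular test with core $\mathcal C$ and multiplicity one satisfies $T\ge t_n(\mathcal C)+L-o_{\mathbb P}(1)$. Any finite family of regular tests with other cores keeps its null limit law.*

*Proof.* Let $W$ count the occurrences of $\mathcal C$ inside that class with $y>L$. The statistics are invariant under permutations of the class, so we may choose $U$ uniformly in it. The conditioned law then has density $W/\mathbb EW$ with respect to the null law.

By Proposition 2.1, $W$ converges to a Poisson variable of positive mean, independent of the processes of the other cores. Since $\kappa_z=1$ for a constant type, (B.1) shows that $\mathbb EW$ converges to that mean. The densities $W/\mathbb EW$ are therefore uniformly integrable, which proves the second claim.

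Uniform integrability also implies that events holding whp under the null law hold whp after conditioning. The first claim then follows from Section 2.5. ∎

For $L$ large enough, the tests with core $\mathcal C$ and multiplicity one thus have power tending to one. The power of a test with another core tends to its level.

## 4. Illustration of the results

### 4.1. Patterns of size three

Let $\alpha<1/4$. The connected patterns on three vertices give 30 tests, all regular and of multiplicity one.

| Subpattern $\mathbf m'$ | Neighbours of $a$ | Tests | Cores |
|---|---|---|---|
| no edge | two | 6 | 6 |
| one edge | two | 9 | 9 |
| two opposite edges | two | 6 | 6 |
| two opposite edges | one | 3 | 3 |
| one edge | one | 6 | 3 |

In the first four rows the core is the whole template, which determines the test. In the last row the core is a single vertex, and it records only how that vertex is linked to $a$. Hence there are exactly 27 asymptotically independent tests.

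In particular, the three roles of the feed-forward loop are asymptotically independent of each other and of the global count of that pattern. This holds for all $\alpha<1/2$, and it supports interpreting the three roles separately.

### 4.2. Two failures of the filter

*An independent finding can be discarded.* Let $\mathbf m'$ be the feed-forward loop $1\to2$, $1\to3$, $2\to3$, and add the edge $1\to a$. We have $\delta(\{1\})=1$ and $\delta(\{1,2,3\})=3-3\alpha$. Deleting $2$, $3$ or both gives a test whose core is the out-degree of a single vertex.

For $\alpha<2/3$, the test of $\mathbf m$ has that same core, and the filter is right. For $\alpha>2/3$ its core is the whole loop, and it is asymptotically independent of every test with which the filter compares it.

*Duplicates can be kept.* Let $\alpha<1/2$, and let $\mathbf m_0$ be the path $1\to a\to2$. Obtain $\mathbf m_1$ by adding an edge $3\to1$, and $\mathbf m_2$ by adding $1\to3$ instead. The tests of $\mathbf m_1$ and $\mathbf m_2$ have the same core, which counts the paths $u_1\to v\to u_2$ between two non-adjacent vertices.

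In $\mathbf m_0$ the two roots are exchangeable, so its core counts the paths in both directions. This is a different core, and $\mathbf m_0$ is the only pattern with which the filter compares $\mathbf m_1$ and $\mathbf m_2$. Run all tests at asymptotic level $\varepsilon$, and plant one theme on the common core as in Proposition 3.1, with $L$ large. With probability tending to $1-\varepsilon$, both $\mathbf m_1$ and $\mathbf m_2$ are reported.

### 4.3. The effects of multiplicity and of the classes

Take the pattern $1\to3\leftarrow2$, $1\to a$. For $\alpha>1/2$ the core is the whole template and the limit is Gumbel. For $\alpha<1/2$ we have $J^*=\{1,2\}$, the core is a single vertex, and $s=2$. With one class the limit is $y_1+y_2$, the non-Gumbel law that Vakhrushev and Zhukovskii obtain for paths between two roots.

Finally, take the pattern $1\rightleftarrows2$, $1\to a$, with $\alpha<1/2$. For a type $z$, let $\theta\ge1$ be the limiting ratio of the larger to the smaller expected out-degree of the two roots. By (2.1) and (2.3), $\kappa_z$ equals $1$, $1/2$ or $0$ according as $\theta$ is less than, equal to or greater than $1/(1-2\alpha)$. Pairs from sufficiently unequal classes therefore whp do not attain the maximum, even though every position is normalised by its own mean.

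## 5. Conclusion

In the sparse blockmodels considered here, the core and multiplicity decide which regular tests are duplicates and which are independent. Grouping tests by these invariants gives a selection rule with a known limit law.

The proofs need expected theme orders that grow as a power of $n$, so they do not cover bounded average degree. They also need all $P_{ql}>0$, both to use constant types and to complete an occurrence of $\mathbf m'[J^*]$. The joint law for blockmodels with forbidden connections remains open.

## Appendix A. Reduction to the core

### A.1. Proof of Lemma 2.1

For $J\subseteq R$, let $v(J)$ be the proportion of the elements of $O$ supported in $J$. Put $\phi(J)=\delta(J)-\delta(J^*)v(J)$. Then $\phi(J)$ equals $|J|$ minus a positive combination of the indicators $\mathbf 1\{E\subseteq J\}$, where $E$ ranges over adjacent pairs and supports. Hence $\phi$ is submodular, and its minimisers are closed under union and intersection. They are also permuted by $\Gamma=\operatorname{Aut}(\mathbf m')$.

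Since $\Gamma$ is transitive on $O$, a $\Gamma$-invariant set has $v(J)\in\{0,1\}$. By regularity it satisfies $\phi(J)\ge0$, with equality only for $\emptyset$ and $J^*$. The union of all minimisers is an invariant minimiser, so $\min\phi=0$.

Let $A$ be a minimal nonempty zero of $\phi$. Its distinct images under $\Gamma$ are disjoint, by minimality. Their union is a nonempty invariant zero, so it equals $J^*$. The value $\phi(J^*)=0$ is the sum of the values of $\phi$ on these images. This forces every hyperedge inside $J^*$ to lie in a single image.

The set $A$ is connected. Otherwise $\phi(A)=0$ would be the sum of the nonnegative values of $\phi$ on its components, contradicting minimality. So the images of $A$ are exactly $A_1,\dots,A_s$, and $\Gamma$ provides the isomorphisms between their templates.

It follows that $v(A)=1/s$ and $\delta(A)=\delta(J^*)/s$. For a constant type $z$ all the $w_z(\tau)$ are equal, so the template on $A$ has $v_z(J)=s\,v(J)$. Thus $\phi_z=\phi$ on the subsets of $A$, and the strict inequality follows from minimality. ∎

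### A.2. Completing an occurrence

**Lemma A.1.** *For a regular test, whp every occurrence of $\mathbf m'[J^*]$ extends to an occurrence of $\mathbf m'$.*

*Proof.* Assume $J^*\ne R$. Choose $\eta\in(0,1)$ with $\eta|R|<\delta(J)-\delta(J^*)$ for all $J\supsetneq J^*$. Fix a position $V$ indexed by $J^*$, and a group of $M=\lfloor n^{1-\eta}\rfloor$ other vertices.

Let $W$ count the placements of $R\setminus J^*$ in the group for which all edges and non-edges meeting a new vertex agree with $\mathbf m'$. Then $\mathbb EW\asymp M^{|R\setminus J^*|}p^{e(R)-e(J^*)}$. Placements with no common new vertex are independent. Sorting the other pairs by the labels of the shared vertices in the second placement gives

$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}=O\Big(\sum_{J\supsetneq J^*}M^{-|J\setminus J^*|}\,p^{-(e(J)-e(J^*))}\Big)=o(1).$$

So $\mathbb P(W=0)\le1/2$ for large $n$. There are at least $n^\eta/2$ disjoint groups, and they succeed independently. All of them fail with probability at most $2^{-n^\eta/2}$. A union bound over $V$ completes the proof. ∎

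## Appendix B. Proof of Proposition 2.1

### B.1. Gaussian approximation

An event holds *with overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$.

Take a template on $A$, a position $U$ of type $z$, and $J\subseteq A$. Let $N_{U,J}$ count the $v\notin U_J$ whose link vector to $U_J=(u_i)_{i\in J}$ is the restriction of some $\tau\in O$ supported in $J$. Set

$$S_{U,J}=(N_{U,J}-\mathbb EN_{U,J})/\sqrt{\lambda_U}.$$

This depends on $U$ only through $U_J$ and $z$, and $S_{U,A}=S_U$. If $U$ lies in a vertex set $B$, write $\tau^U$ for $\tau$ transported to $U$ and extended by zeros to $B$.

**Lemma B.1.** *Fix finitely many templates with $\alpha d<1$, and let $B$ be a vertex set of bounded size. One can couple $G$ with independent standard Gaussian variables $\zeta_\tau$, indexed by the nonzero link vectors on $B$ and independent of $G[B]$, with the following property. With overwhelming probability, uniformly in $B$,*

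$$|S_{U,J}-\xi_{U,J}|\le n^{-c},\qquad\text{where}\quad \xi_{U,J}=\sum_{\tau\in O:\ \operatorname{supp}\tau\subseteq J}\sqrt{\frac{w_z(\tau)}{w_z}}\;\zeta_{\tau^U},$$

*for all these templates, all positions $U$ in $B$ and all $J$.*

*Proof.* We use the theorem of Komlós, Major and Tusnády (1975). The empirical distribution function $F_N$ of $N$ independent uniform variables can be coupled with a Brownian bridge $\mathbb B$ so that, for absolute positive constants $C_i$ and all $x>0$,

$$\mathbb P\Big(\sup_t\big|N(F_N(t)-t)-\sqrt N\,\mathbb B(t)\big|>C_1\log N+x\Big)\le C_2e^{-C_3x}.$$

The link vectors to $B$ of the outside vertices are independent, and identically distributed within each class. In each class, generate them from uniform variables by assigning one interval to each link vector. Apply the theorem in each class with $x=\log^2n$, and write $\mathbb B(t)=\mathbb W(t)-t\,\mathbb W(1)$ for a Brownian motion $\mathbb W$.

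Let $M_\tau$ count the outside vertices whose link vector to $B$ is $\tau$. Brownian increments over disjoint intervals are independent. Summing over the classes, we obtain independent standard Gaussian variables $\zeta_\tau$ such that, if $\tau$ has $d$ edges,

$$M_\tau-\mathbb EM_\tau=\sqrt{\mathbb EM_\tau}\;\zeta_\tau+O\big(\sqrt n\,p^d\log n+\log^2n\big)$$

with overwhelming probability.

Now subtract from $N_{U,J}$ the sum of the $M_{\tau^U}$ over the $\tau\in O$ supported in $J$. Up to $O(1)$, the difference is a sum of independent indicators, each requiring at least $d+1$ edges. By Bernstein's inequality, it is within $O(\sqrt{np^{d+1}}\log n+\log^2n)$ of its mean with overwhelming probability.

Divide by $\sqrt{\lambda_U}\asymp\sqrt{np^d}$. All the errors become $O(n^{-c})$, and $\mathbb EM_{\tau^U}/\lambda_U=w_z(\tau)/w_z+O(n^{-c})$. ∎

Every expectation below is a sum of polynomially many terms, each involving a bounded vertex set. We apply Lemma B.1 to each term and compute with $\xi$ in place of $S$. This adds a total error $o(1)$ and moves the thresholds by at most $n^{-c}$, which affects none of the asymptotic estimates.

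### B.2. Truncation

Fix a core on $A$ and a type $z$. Write $\delta=\delta(A)$ and $\xi_J=\xi_{U,J}$. By (2.2), $e^{-b^2/2}\sim\sqrt{2\pi}\,b\,n^{-\delta}$. Hence $b(\xi_A-b)$ has density

$$(1+o(1))\,n^{-\delta}\,e^{-y-y^2/(2b^2)}, \tag{B.1}$$

uniformly in $y$. The expected number of occurrences with $y_U>L$ is therefore $O(e^{-L})+o(1)$. It suffices to prove the proposition on $[-L,L]$ for each $L$. Call an occurrence *high* if $|y_U|\le L$.

For $\emptyset\ne J\subsetneq A$, set

$$\beta_J=\frac{\delta(J)\log n}{b}+\frac{b\,v_z(J)}2 .$$

A high occurrence is *tame* if $S_{U,J}\le\beta_J-b^{-1/2}$ for all such $J$. This property is invariant under equivalence.

A centred Gaussian variable of variance $\sigma^2$ exceeds $x$ with probability at most $e^{-bx+b^2\sigma^2/2}$. The variances of $\xi_J$ and $\xi_A-\xi_J$ are $v_z(J)$ and $1-v_z(J)$, so

$$\mathbb P\big(\xi_J>\beta_J+b^{-1/2}\big)\le n^{-\delta(J)}e^{-\sqrt b}, \tag{B.2}$$

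$$\mathbb P\big(\xi_A-\xi_J\ge b-L/b-\beta_J+b^{-1/2}\big)\le n^{\delta(J)}e^{L-b^2/2-\sqrt b}=o\big(n^{\delta(J)-\delta}\big). \tag{B.3}$$

The variables $\xi_J-v_z(J)\xi_A$ are jointly independent of $\xi_A$. When $\xi_A=b+y/b$ with $|y|\le L$, we have

$$\beta_J-v_z(J)\xi_A=\phi_z(J)\frac{\log n}{b}+o(1).$$

This tends to $+\infty$, $0$ or $-\infty$ according to the sign of $\phi_z(J)$.

If $\phi_z(J)=0$, then $v_z(J)>0$ because $\delta(J)>0$. Also $v_z(J)<1$, since otherwise $J$ would contain all the supports and have $\delta(J)=\delta$, contrary to Lemma 2.1. So $\xi_J-v_z(J)\xi_A$ has positive variance.

It follows that, for either choice of sign, the conditional probability that $\xi_J\le\beta_J\pm b^{-1/2}$ for all $J$ tends to $\kappa_z$, uniformly in $|y|\le L$. Combine this with (B.1). For any interval $I\subseteq[-L,L]$, the expected number of tame occurrences with type in $\mathcal Z$ and $y_U\in I$, counted up to equivalence, tends to

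$$\sum_{z\in\mathcal Z}\mu_z\int_Ie^{-y}\,dy. \tag{B.4}$$

Since both signs give the same limit, only $o(1)$ high occurrences are expected to satisfy all the bounds $\beta_J+b^{-1/2}$ without being tame. Moreover, the expected number of occurrences of $F[J]$ is $O(n^{\delta(J)})$. By (B.2), whp none of them violates the bound $\beta_J+b^{-1/2}$, for any type $z$. Thus whp every high occurrence is tame.

### B.3. Factorial moments

Count the tame occurrences by core, by set of types, and by disjoint intervals for $y_U$. A mixed factorial moment of these counts is a sum over sequences $U_1,\dots,U_j$ of pairwise inequivalent positions, divided by the orders of the automorphism groups. Positions attached to different cores are regarded as inequivalent.

Disjoint positions involve distinct edges and distinct variables $\zeta_\tau$. Their total contribution therefore converges to the product of the limits (B.4). We show that the other sequences contribute $o(1)$.

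Fix the pattern of coincidences between vertices, and expose the positions one at a time. For the current position $U$, let $J$ be the set of labels whose vertices have already appeared. There are $O(n^{|A|-|J|})$ choices for $U$. Its required edges meeting a new vertex are present with probability $O(p^{e(A)-e(J)})$. The variable $\xi_{U,A}-\xi_{U,J}$ involves only $\zeta_\tau$ whose support contains a new vertex, so it is independent of everything exposed earlier. The position thus contributes a factor

- $O(1)$ if $J=\emptyset$, by (B.1);
- $O(1)$ if $J=A$;
- $o(1)$ otherwise, since tameness implies the event in (B.3).

Suppose two positions have different but intersecting vertex sets. One of them is not contained in the other. Expose it second and the other first. The third case then occurs, so these sequences contribute $o(1)$.

Suppose instead that two inequivalent positions $U$ and $V$ have the same vertex set. If both are occurrences, they prescribe the same graph on that set, so they have the same $\delta$ and $b$. Their transported sets of link vectors must then differ. Hence their two standard Gaussian scores have correlation at most some constant $r\in[0,1)$.

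Bounding the tail of the sum of the scores, both are at least $b-L/b$ with probability at most $n^{-2\delta/(1+r)+o(1)}$. Expose this pair first. It contributes $n^{\delta-2\delta/(1+r)+o(1)}=o(1)$, and each remaining position contributes $O(1)$.

The mixed factorial moments therefore converge to those of independent Poisson variables, which proves part 1. The case $j=2$ shows that whp no two inequivalent tame occurrences intersect. The expected number of disjoint high pairs joined by an edge is $O(p)+o(1)$, which proves part 2.

### B.4. Global counts

Let $H$ be abundant with at least one edge, and let $N(H)$ be its number of induced copies. Write $\delta(H)$ for the value of $\delta$ on its whole vertex set. Let $\delta_0$ be the minimum of $\delta(K)$ over the vertex sets $K$ of $H$ that span an edge. Then $0<\delta_0\le2-\alpha$.

We first bound the variance of $N(H)$ from below. Two placements of $H$ that share at most one vertex are independent. The negative covariances of the other pairs have total size $O(n^{2\delta(H)-2})$. The pairs that agree on a minimising set $K$ and are otherwise disjoint contribute a positive amount of order $n^{2\delta(H)-\delta_0}$. So the standard deviation $\sigma_H$ is at least $c\,n^{\delta(H)-\delta_0/2}$.

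Every nonempty $K$ has $\delta(K)\ge\min(1,\delta_0)>\delta_0/2$. Therefore

$$n^{\delta(H)-\delta(K)}=o(\sigma_H)\qquad\text{for all }K\ne\emptyset. \tag{B.5}$$

Now insert the factor $\psi(\widetilde{\mathbf N})$ in the moments of Section B.3. The overlapping sequences remain negligible. For a disjoint sequence with vertex set $B$, let $\mathcal E$ be the event that it is counted. Define $\widetilde{\mathbf N}^B$ with the same centring and scaling as $\widetilde{\mathbf N}$, but using only the copies that avoid $B$. This vector is independent of $\mathcal E$.

Consider a placement of $H$ that sends exactly the vertices of $K\ne\emptyset$ into $B$. Apply Lemma B.1 to the union of $B$ and this placement. The probability that $\mathcal E$ holds and the placement is a copy of $H$ is $O(n^{-|B|}p^{e(H)-e(K)})$. There are $O(n^{|V(H)|-|K|})$ such placements. By (B.5),

$$\mathbb E\big[\,|\widetilde{\mathbf N}-\widetilde{\mathbf N}^B|\,\mathbf 1_{\mathcal E}\big]=o(n^{-|B|}).$$

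Also $\mathbb E|\widetilde{\mathbf N}-\widetilde{\mathbf N}^B|=o(1)$, by (B.5) with $|K|=1$. Since $\psi$ is Lipschitz and $\mathbb P(\mathcal E)=O(n^{-|B|})$,

$$\mathbb E\big[\psi(\widetilde{\mathbf N})\mathbf 1_{\mathcal E}\big]=\mathbb E\psi(\widetilde{\mathbf N})\;\mathbb P(\mathcal E)+o(n^{-|B|}).$$

Summing over the $O(n^{|B|})$ sequences shows that the factorial moments have the same limits after reweighting. The density is at most $2$, so all the exceptional events above remain negligible. This proves part 3. ∎
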